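# One Fact per Entity – The Capacity of Latent Variable Models of Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

RelWalk justifies a scoring function for knowledge graph embeddings by deriving it from a process in which a slowly moving latent vector emits head and tail entities. This paper asks which graphs that process can generate, and proves a limit that no choice of dimension or embeddings removes. On every relation that forms an expander on $n$ heads and $n$ tails, its perplexity is at least $\exp(\Omega(\sqrt{\log n}))$. The perplexity is $n^{\Omega(1)}$ when the logits have variance $O(\log n)$. We determine the whole trade-off between these regimes and attain it, up to constants in the exponent, on an explicit relation of degree five. On a random regular relation, the process gives non-negligible probability to at most $1+o(1)$ facts per entity, and the constant $1$ is optimal. In contrast, the RelWalk scoring function fits every bounded-degree relation almost perfectly in logarithmic dimension. The lower bounds come from a new inequality for pairs of log-concave partitions of Gaussian space.

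## 1 Introduction

A knowledge graph (KG) records facts $(h,R,t)$, each stating that a relation $R$ holds between a head $h$ and a tail $t$. Knowledge graph embedding (KGE) methods represent entities by vectors and fit them so that a scoring function is large on the facts. Most scoring functions come from geometric intuition, and it is natural to want one that follows from an account of how facts arise.

Bollegala et al. (2021) gave such an account with **RelWalk**, an extension of the word model of Arora et al. (2016). A knowledge vector moves slowly over the unit sphere of $\mathbb R^d$, and two softmax distributions turn it into a head and a tail. For embeddings drawn from a Gaussian prior, they derive

$$\log p(h,t\mid R)=\frac{\|\mathbf R_1^\top\mathbf h+\mathbf R_2^\top\mathbf t\|^2}{2d}-2\log Z\pm\epsilon \tag{1}$$

with small $\epsilon$. They then use the right-hand side to learn embeddings from a KG.

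For this to explain the learnt embeddings, the process must be able to generate the graphs that the score fits. One might expect a large enough dimension to guarantee this, as it does for the usual scoring functions. We show that it does not. The obstacle is the combination of sparsity and expansion, which holds for almost every regular many-to-many relation of fixed degree at least three.

Our main theorem bounds the perplexity of RelWalk from below in terms of the spectral gap of the relation. It assumes neither a prior on the embeddings nor concentration of the partition function, so it also applies to maximum likelihood embeddings. A matching construction shows that the optimal perplexity on the Gabber–Galil expander is $\exp(\Theta(\sqrt{\log n}))$.

We also find the exact capacity of the process on a random $\Delta$-regular relation. It can generate a fraction $2/\Delta$ of the facts, the number in a spanning tree, and asymptotically no more.

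Finally, we show that the score in (1) is free of this limit. Hence (1) cannot be extended, under any hypotheses, to embeddings whose score fits a sparse expander. The formula is restored if the knowledge vector is allowed to drift towards the entities.

## 2 Related Work

Work on the theory of KGE asks (a) where a scoring function comes from, and (b) what it can represent.

On the first question, Arora et al. (2016), Bollegala et al. (2018) and Bollegala et al. (2021) derive co-occurrence formulas from a latent random walk with random embeddings. Loconte et al. (2023) instead turn scores directly into normalised distributions. The random walk models are mixed logit models. These are universal when the mixing law and the features can both be chosen (McFadden and Train, 2000), but RelWalk fixes the mixing law and uses logits that are linear in the latent vector.

On the second question, the limitations listed in Table 1 are all caused by a small dimension. Other decoders represent bounded-degree graphs exactly in low dimension (Chanpuriya et al., 2020). We know of no earlier perplexity lower bound for the random walk models that holds for arbitrary embeddings in every dimension.

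| Work | Limitation | Persists for large $d$ |
|---|---|---|
| Yang et al. (2018) | rank of softmax log-probabilities | no |
| Seshadhri et al. (2020) | triangles in sparse dot-product graphs | no |
| Badreddine et al. (2025) | rank bottleneck in link prediction | no |
| Zucchet et al. (2026) | top-$k$ capacity of a linear softmax map | no |
| This paper | sparse expanders under a latent random walk | yes |

*Table 1: Selected limitations of embedding models.*

Our proofs use several existing ideas. Obstructing embeddings of expanders with a Poincaré inequality goes back to Linial et al. (1995), and the barycentre version for non-positively curved spaces appears in Gromov (2003). Lemma 1 adapts the way Ball and Nguyen (2012) deduce a slicing bound from an entropy jump, together with an averaging step of Cover and Zhang (1994). Our lower bounds also rely on the Kannan–Lovász–Simonovits (KLS) inequality, proved in recent preprints (Bizeul et al., 2026; Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026).

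## 3 Relational Walk on Expanders

Fix a finite vocabulary $\mathcal V$ and a relation $R$. A **RelWalk model** consists of arbitrary vectors $\mathbf v\in\mathbb R^d$ for the entities and orthogonal matrices $\mathbf R_1,\mathbf R_2$. The knowledge vector $c$ is uniform on the unit sphere, and its successor $c'$ is any random vector with $\|c-c'\|\le\epsilon_2$. The model generates the pair $(h,t)$ with probability

$$P(h,t)=\mathbb E\left[\frac{\exp(\mathbf h^\top\mathbf R_1c)}{Z_1(c)}\cdot\frac{\exp(\mathbf t^\top\mathbf R_2c')}{Z_2(c')}\right],$$

where $Z_1$ and $Z_2$ normalise over $\mathcal V$. Define the *scale* $B$ and the *speed* $\tau$ by

$$B=\max_{v}\|\mathbf v\|/\sqrt d,\qquad \tau=\epsilon_2\max_v\|\mathbf v\|.$$

Thus $B^2$ is the largest variance of a logit, and $\tau$ bounds the change of a logit in one step. The derivation of (1) takes this change to be small. We call the model *slow* if $\tau\le1$.

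The data are a distribution $Q$ on pairs, such as the uniform distribution on the facts of $R$. We call $Q$ **$n$-spread** if both of its marginals are everywhere at most $1/n$. Its **gap** is $\lambda=1-\rho$, where $\rho$ is the largest correlation under $Q$ between a function of $h$ and a function of $t$. Equivalently, $\rho$ is the second singular value of the degree-normalised head–tail matrix. A family of relations is an *expander* if $\lambda$ is bounded below.

We measure fit by

$$\delta=\mathbb E_Q[-\log P(h,t)]-\log n\ \ge 0,$$

and call $\exp(\delta)$ the **perplexity**. Consider a $\Delta$-regular relation between $n$ heads and $n$ tails. A perfect model has perplexity $\Delta$, and guessing the head and tail independently gives $n$. When $P$ has the correct head marginal, $\exp(\delta)$ is the usual perplexity of predicting $t$ from $h$.

Throughout, $C$ denotes a universal constant that may change between occurrences, $D$ is relative entropy, and $\gamma$ is the law of a standard Gaussian vector $g$.

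The first step concerns the posterior of a Gaussian vector after a log-concave observation. Its information content is controlled by its mean and covariance, unless shrinking the vector makes the observation much more likely.

**Lemma 1 (Averaging Lemma).** *There is a universal integer $k$ with the following property. Let $f:\mathbb R^d\to(0,1]$ be log-concave, and let the probability measure $\nu\propto f\gamma$ have mean $m$ and covariance $\Sigma$. Then*

$$D(\nu\|\gamma)\le k\|m\|^2+\Phi(\Sigma)+2\log\frac{\mathbb Ef(g/\sqrt k)}{\mathbb Ef(g)},$$

*where $\Phi(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma$.*

Appendix A contains the proof. To state the main theorem, put

$$\Psi(n,B)=\max\left\{\sqrt{\log n},\ \frac{\log n}{\log(2+B^2/\log n)}\right\}.$$

**Theorem 1 (Perplexity Theorem).** *There is a universal $a_0>0$ such that, for $n\ge3$ and every $n$-spread $Q$ with gap $\lambda$, every RelWalk model of every dimension satisfies*

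$$\delta\ \ge\ a_0\lambda\,\Psi(n,B)-2\tau-\log\log n-3 .$$

For slow models on an expander, the perplexity is therefore at least $\exp(\Omega(\sqrt{\log n}))$. It is $n^{\Omega(1)}$ when $B^2=O(\log n)$.

*Proof sketch.* We replace the sphere by a Gaussian and put $K=(1+\delta)/\lambda$. The posterior of the knowledge vector given a fact is log-concave. If $\delta$ is small, it is close to the posterior given the head and to the posterior given the tail. Expansion propagates this closeness through the graph, so a typical posterior has $\|m\|^2+\|I-\Sigma\|_F^2\le CK$.

A fact nevertheless carries about $\log n$ nats of information about the knowledge vector. Shrinking the vector cannot make most facts much more likely, because probabilities sum to one. By Lemma 1, the information must then lie in the $O(K)$ directions in which $\Sigma$ is small. A second use of expansion, in the space of positive definite matrices, shows that each such direction carries $O(K)$ nats. Hence $\log n\le CK^2$. When $B$ is bounded, the Cramér–Rao inequality limits these directions further. Appendix B gives the full proof. ∎

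The proof uses little about the softmax. Define a **log-concave model** by

$$P(h,t)=\mathbb E[p_h(g)\,q_t(g)],$$

where $(p_h)$ and $(q_t)$ are finite families of positive log-concave functions with $\sum_hp_h=\sum_tq_t=1$. This allows biases, unrelated head and tail embeddings, and arbitrary relation matrices.

**Theorem 2.** *Let $n\ge3$, let $Q$ be $n$-spread with gap $\lambda>0$, let $P$ be a log-concave model, and put $K=(1+\delta)/\lambda$. In (b) and (c), assume that $H_{ht}=-\nabla^2\log(p_hq_t)$ exists and is continuous.*

*(a) We have $\log n\le CK^2$.*

*(b) If $\operatorname{tr}H_{ht}\le b^2$ everywhere for all $h,t$, then $\log n\le CK\log(2+b^2/\log n)$.*

*(c) If $H_{ht}\preceq\beta I$ everywhere for all $h,t$, then $\log n\le CK\log(2+\beta)$.*

Part (c) covers a stationary Gaussian walk with step size $\varepsilon\in(0,1]$. Write its consecutive states as $\sqrt{1-\varepsilon^2}\,g+\varepsilon g_1$ and $\sqrt{1-\varepsilon^2}\,g+\varepsilon g_2$, and average the two softmaxes over $g_1$ and $g_2$. By Prékopa's theorem, the result is a log-concave model. Gaussian smoothing gives $\beta=2/\varepsilon^2$. So for any fixed step size, the perplexity on an expander is $n^{\Omega(1)}$ *whatever the norms of the embeddings*.

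## 4 Capacity and Tightness

### 4.1 Random Relations

A *random $\Delta$-regular relation* is the union of $\Delta$ independent uniform perfect matchings between $n$ heads and $n$ other entities, the tails. It has $2n$ entities and about $\Delta n$ facts, each of which should have probability of order $1/n$.

**Theorem 3 (Capacity Theorem).** *Fix $\Delta\ge3$ and $\eta\in(0,1)$. There is $a>0$ such that the following statements hold with probability tending to one.*

*(a) In every slow RelWalk model, at most $(2+\eta)n$ facts have $P(h,t)\ge n^{-1}\exp(-a\Psi(n,B))$.*

*(b) In some slow RelWalk model, at least $(2-\eta)n$ facts have $P(h,t)\ge a/n$.*

The model in (a) may be chosen after seeing the relation. In particular, every slow model is at total variation distance at least $1-2/\Delta-o(1)$ from the uniform distribution on the facts. The proof is in Appendix C.

### 4.2 A Matching Construction

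Both terms of $\Psi$ are necessary. The *Gabber–Galil relation* has a copy of $\mathbb Z_M^2$ as its heads and another as its tails, so $n=M^2$. The head $(x,y)$ is related to

$$(x,y),\quad(x,x+y),\quad(x,x+y+1),\quad(x+y,y),\quad(x+y+1,y). \tag{2}$$

Let $Q$ choose the head and one of these five options uniformly. Then $Q$ is $n$-spread, and its gap is bounded below by a positive constant (Gabber and Galil, 1981; Alon, 1986).

**Theorem 4.** *Let $M=2^{2^r}$ be sufficiently large and let $B\in[0,\infty]$. On the Gabber–Galil relation, the infimum of $\delta$ over slow RelWalk models of scale at most $B$ lies between $\Psi(n,B)/C$ and $C\,\Psi(n,B)$. The upper bound is attained in dimension $O(\Psi(n,B))$.*

The construction, in Appendix D, stores $j$ digits of each of $x$ and $y$, in base $N$, in separate coordinates of the knowledge vector. Each coordinate costs $O(1)$ nats. Selecting an option in (2) for all digits at once costs $O(\log N)$ nats. Since $2j\log N=\log n$, balancing the two costs gives $\sqrt{\log n}$.

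## 5 Recovering the Scoring Function

We now compare the process with the distribution obtained by normalising its score,

$$P_R^*(h,t)\propto\exp\left(\|\mathbf R_1^\top\mathbf h+\mathbf R_2^\top\mathbf t\|^2/2d\right).$$

The following proposition is a routine use of nearly orthogonal vectors, proved in Appendix E.

**Proposition 5.** *Consider a KG with $n\ge2$ entities and $m$ relations, each of in-degree and out-degree at most $\Delta$. There are embeddings with $d=O(m\Delta^4\log n)$ and $B^2=O(m\Delta\log n)$, and orthogonal relation matrices, such that $P_R^*(h,t)\ge1/(|E_R|+1)$ for every relation $R$ and every pair in its fact set $E_R$.*

On a $\Delta$-regular expander with $\Delta$ fixed, the score therefore has perplexity $\Delta+o(1)$. At the same scale, the process has perplexity $n^{\Omega(1)}$.

This also limits any extension of (1). If (1) holds for all pairs, with any constant $Z$, then $P\ge\exp(-2\epsilon)P_R^*$. Theorem 1 then gives the following.

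**Corollary 6.** *If the score of a slow RelWalk model has bounded perplexity on an $n$-spread expander, then (1) can hold for all pairs only with $\epsilon=\Omega(\Psi(n,B))$.*

This is consistent with the theorem of Bollegala et al. (2021), which concerns embeddings drawn from a prior.

The standard identity for harmoniums with a Gaussian layer (Welling et al., 2005) shows what to change. Take $c'=c$, and give $c$ the density proportional to $Z_1(c)Z_2(c)\exp(-d\|c\|^2/2)$ on $\mathbb R^d$. The partition functions cancel, and a Gaussian integral shows that the pair has law exactly $P_R^*$. This density is stationary for the Langevin diffusion with drift

$$-d\,c+\mathbb E[\mathbf R_1^\top\mathbf h\mid c]+\mathbb E[\mathbf R_2^\top\mathbf t\mid c].$$

A sufficiently slow walk that is attracted to the entities it emits can thus generate every bounded-degree relation.

## 6 Conclusion

We showed that expansion limits what RelWalk can generate, in every dimension and for all embeddings. The perplexity bound has the optimal exponent, up to constants, at every embedding scale. The capacity on random regular relations is one fact per entity. The scoring function has neither limitation, so a generative explanation of it needs a different law for the knowledge vector.

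These results are asymptotic, and we have not estimated their constants. They concern generated probabilities and do not bound ranking metrics. It remains open whether random relations force polynomial perplexity when the scale is unbounded and $c'=c$.

## A Proof of the Averaging Lemma

We use two known results. A measure is *isotropic* if it has mean zero and identity covariance.

**(F1)** There is a universal $C_{\rm KLS}$ such that $\operatorname{Var}_\mu\varphi\le C_{\rm KLS}\,\mathbb E_\mu\|\nabla\varphi\|^2$ for every isotropic log-concave $\mu$ and locally Lipschitz $\varphi\in L^2(\mu)$ (Bizeul et al., 2026, Theorem 1.1).

**(F2)** Let $J(X)$ be the relative entropy of $X$ from the Gaussian with the same mean and covariance. If $X,Y$ are independent copies of an isotropic log-concave vector with Poincaré constant at most $C_P$, then

$$J\Big(\frac{X+Y}{\sqrt2}\Big)\le\Big(1-\frac1{4(1+C_P)}\Big)J(X)$$

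(Ball and Nguyen, 2012, Theorem 1).

The functional $J$ is affine invariant, and convolution preserves log-concavity. Iterating (F2) with $C_P=C_{\rm KLS}$ therefore gives a universal power of two $k$ with the following property. For independent $X_1,\dots,X_k\sim\nu$, the vector $S=k^{-1/2}\sum_iX_i$ satisfies $J(S)\le J(X_1)/2$.

Any $X$ with mean $m$ and covariance $\Sigma$ satisfies

$$D(X\|\gamma)=J(X)+\tfrac12\|m\|^2+\tfrac12\Phi(\Sigma),$$

and all three terms are non-negative. Since $S$ has mean $\sqrt k\,m$ and covariance $\Sigma$,

$$D(S\|\gamma)\le\tfrac12D(\nu\|\gamma)+\tfrac k2\|m\|^2+\tfrac12\Phi(\Sigma). \tag{3}$$

On the other hand, $S/\sqrt k$ is the average of the $X_i$. The variational formula for relative entropy and the concavity of $\log f$ give

$$\begin{aligned}D(S\|\gamma)&\ge\mathbb E\log f(S/\sqrt k)-\log\mathbb Ef(g/\sqrt k)\\&\ge\mathbb E\log f(X_1)-\log\mathbb Ef(g/\sqrt k)\\&=D(\nu\|\gamma)-\log\frac{\mathbb Ef(g/\sqrt k)}{\mathbb Ef(g)}.\end{aligned}$$

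The entropy $D(\nu\|\gamma)$ is finite because $f\le1$. Comparing with (3) proves the lemma. ∎

## B Proof of the Perplexity Theorem

We prove Theorem 2 and then deduce Theorem 1. We need two further standard facts.

**(F3)** If a probability measure $\mu$ has a log-concave density with respect to $\gamma$, then $\operatorname{Cov}\mu\preceq I$ (Brascamp and Lieb, 1976). Moreover, any $\nu$ has a coupling $(X,Y)$ with $\mu$ such that $\mathbb E\|X-Y\|^2\le2D(\nu\|\mu)$ (Talagrand's inequality; Otto and Villani, 2000).

**(F4)** For positive definite matrices, put $\operatorname{Log}_A(A')=\log(A^{-1/2}A'A^{-1/2})$ and $\operatorname{dist}(A,A')=\|\operatorname{Log}_A(A')\|_F$. This is a metric, invariant under congruence. Each map $\operatorname{Log}_A$ is 1-Lipschitz from this metric to the Frobenius norm. Every finitely supported random positive definite matrix $A$ has a barycentre $A_*$ with $\mathbb E\operatorname{Log}_{A_*}(A)=0$ (Karcher, 1977; Bhatia, 2007, Chapter 6).

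### B.1 Posteriors

Write $e=(h,t)$ and $L=\log n$. Let $P_1,P_2$ be the marginals of $P$, and define

$$\mu_h=\frac{p_h\gamma}{P_1(h)},\qquad\mu'_t=\frac{q_t\gamma}{P_2(t)},\qquad\nu_e=\frac{p_hq_t\gamma}{P(e)}.$$

Let $m_e$ and $\Sigma_e$ be the mean and covariance of $\nu_e$. Put $\ell_1(e)=\log(P_1(h)/P(e))$ and $\ell_2(e)=\log(P_2(t)/P(e))$. Since $d\nu_e/d\mu_h=\exp(\ell_1)q_t$,

$$0\le D(\nu_e\|\mu_h)=\ell_1+\mathbb E_{\nu_e}\log q_t\le\ell_1. \tag{4}$$

The same holds with $\mu'_t$, $\ell_2$ and $p_h$.

The marginals of $Q$, and hence $Q$ itself, have entropy at least $L$. Cross-entropy is at least entropy, so

$$\mathbb E_Q\ell_1\le\delta,\qquad\mathbb E_Q\ell_2\le\delta,\qquad D(Q\|P)\le\delta. \tag{5}$$

Let $\bar\nu=\sum_eQ(e)\nu_e$. Since $\gamma=\sum_eP(e)\nu_e$, data processing gives

$$D(\bar\nu\|\gamma)\le\delta. \tag{6}$$

### B.2 Means and Covariances

**Lemma 2.** *For functions $F(e)$, $F_1(h)$, $F_2(t)$ with values in a Euclidean space, and with expectations under $Q$,*

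$$\lambda\,\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|F-F_1\|^2+\mathbb E\|F-F_2\|^2, \tag{7}$$

$$\tfrac\lambda2\,\mathbb E\|F-\mathbb EF\|\le\mathbb E\|F-F_1\|+\mathbb E\|F-F_2\|. \tag{8}$$

*Proof.* For (7), we may take $F$ to be scalar with mean zero. The right side is smallest when $F_1=\mathbb E[F|h]$ and $F_2=\mathbb E[F|t]$. It then equals $2\mathbb EF^2-s$, where $s=\mathbb EF_1^2+\mathbb EF_2^2$. By Cauchy–Schwarz and the definition of $\rho$,

$$s=\mathbb E[F(F_1+F_2)]\le\sqrt{\mathbb EF^2\cdot(1+\rho)s}.$$

Hence $s\le(1+\rho)\mathbb EF^2$, which proves (7).

For scalar functions, apply (7) to the indicators of $F>u$, $F_1>u$ and $F_2>u$, and integrate over $u$. With $e'$ an independent copy of $e$, this gives

$$\tfrac\lambda2\,\mathbb E|F(e)-F(e')|\le\mathbb E|F-F_1|+\mathbb E|F-F_2|.$$

Jensen's inequality gives (8) for scalars. Averaging over projections onto a uniform unit vector gives the general case. ∎

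**Lemma 3.** *We have $\mathbb E_Q\|m_e\|^2\le6K$ and $\mathbb E_Q\|I-\Sigma_e\|_F^2\le80K$.*

*Proof.* By (F3) and (4), the squared distance from $m_e$ to the mean of $\mu_h$ is at most $2\ell_1$. For $\mu_t'$ it is at most $2\ell_2$. By (5) and (7), $\mathbb E\|m_e-\mathbb Em_e\|^2\le4\delta/\lambda$. By (F3) and (6), $\|\mathbb Em_e\|^2\le2\delta$. This proves the first bound.

For centred $X,Y$ with covariances at most $I$, we claim that

$$\|\operatorname{Cov}X-\operatorname{Cov}Y\|_F^2\le4\,\mathbb E\|X-Y\|^2. \tag{9}$$

Indeed, the difference equals $\mathbb E(X-Y)X^\top+\mathbb EY(X-Y)^\top$. Every scalar random variable $\xi$ satisfies $\|\mathbb E\xi X\|^2\le\mathbb E\xi^2$, and likewise for $Y$. Applying this to the coordinates of $X-Y$ proves (9).

Centring a coupling does not increase its cost. So (F3) and (9) give $\|\Sigma_e-\operatorname{Cov}\mu_h\|_F^2\le8\ell_1$, and similarly for tails. By (7), $\mathbb E\|\Sigma_e-\mathbb E\Sigma_e\|_F^2\le16K$.

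Finally, draw $e\sim Q$ and $c\sim\nu_e$. By (6), we can couple $c$ with $g\sim\gamma$ so that $\mathbb E\|c-g\|^2\le2\delta$. The vector $c-m_e$ is centred and has covariance $\mathbb E\Sigma_e\preceq I$. By (9),

$$\|\mathbb E\Sigma_e-I\|_F^2\le8(2\delta+6K)\le64K.$$

Adding the two bounds completes the proof. ∎

### B.3 Thin Directions

For a measure $\mu$ on $\mathbb R^d$, let $\mathsf M(\mu)=\mathbb E_{c\sim\mu}[zz^\top]$, where $z=(1,c)\in\mathbb R^{d+1}$.

**Lemma 4.** *Let $\mu$ have a log-concave density, let $q:\mathbb R^d\to(0,1]$ be log-concave, and let $\nu\propto q\mu$. With $\ell=-\log\mathbb E_\mu q$,*

$$\operatorname{dist}(\mathsf M(\mu),\mathsf M(\nu))\le C(1+\ell).$$

*Proof.* Put $\eta_0=1/(16C_{\rm KLS})$, and suppose first that $d\nu/d\mu\le1+\eta_0$. An affine change of variables acts on $\mathsf M$ by congruence. We may therefore assume that $\mu$ is isotropic, so that $\mathsf M(\mu)=I$.

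For symmetric $\Theta$, (F1) gives

$$\operatorname{Var}_\mu(z^\top\Theta z)\le4C_{\rm KLS}\,\mathbb E_\mu\|\Theta z\|^2=4C_{\rm KLS}\|\Theta\|_F^2.$$

Also $\operatorname{Var}_\mu(d\nu/d\mu)\le\eta_0$. By Cauchy–Schwarz, $|\langle\Theta,\mathsf M(\nu)-I\rangle|\le\|\Theta\|_F/2$. Thus $\|\mathsf M(\nu)-I\|_F\le1/2$, and the distance is at most $1$.

In general, consider the log-concave measures $\mu_s=q^s\mu/z_s$, where $z_s=\mathbb E_\mu q^s$ and $s\in[0,1]$. The function $z_s$ decreases continuously from $1$ to $\exp(-\ell)$. For $s<s'$, we have $d\mu_{s'}/d\mu_s\le z_s/z_{s'}$. Split $[0,1]$ into at most $1+\ell/\log(1+\eta_0)$ intervals on which this ratio is at most $1+\eta_0$. The first case and the triangle inequality finish the proof. ∎

**Lemma 5.** *With $Q$-probability at least $7/8$, we have $\Sigma_e\succeq\exp(-CK)I$.*

*Proof.* Let $A_*$ be the barycentre of $\mathsf M(\nu_e)$ under $Q$. Apply (8) to the images of $\mathsf M(\nu_e)$, $\mathsf M(\mu_h)$ and $\mathsf M(\mu_t')$ under $\operatorname{Log}_{A_*}$. By (F4), Lemma 4 and (5),

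$$\mathbb E_Q\operatorname{dist}(A_*,\mathsf M(\nu_e))\le C_1K$$

for a universal $C_1$. Put $T=8C_1K$, and let $\mathcal G$ be the set of pairs for which this distance is at most $T$. Then $Q(\mathcal G)\ge7/8$. For $e,e'\in\mathcal G$, we have $\mathsf M(\nu_{e'})\preceq\exp(2T)\mathsf M(\nu_e)$.

Fix $e\in\mathcal G$ and a unit vector $\theta$. Put $\sigma^2=\theta^\top\Sigma_e\theta$ and $\varphi(c)=\theta^\top(c-m_e)$. Since $\varphi$ is affine, $\mathbb E_{\nu_{e'}}\varphi^2\le\exp(2T)\sigma^2$ for every $e'\in\mathcal G$. The slab $W=\{|\varphi|\le2\exp(T)\sigma\}$ therefore satisfies

$$\bar\nu(W)\ge\tfrac78\cdot\tfrac34>\tfrac12,\qquad\gamma(W)\le2\exp(T)\sigma.$$

By (6) and data processing, $\delta\ge\frac12\log(1/\gamma(W))-\log2$. Hence $\sigma\ge\exp(-T-2\delta)/8$. Since $K\ge1+\delta$, the lemma follows. ∎

### B.4 Proof of Theorem 2

Let $\tilde P(e)=\mathbb E[p_h(g/\sqrt k)\,q_t(g/\sqrt k)]$, which is a probability distribution on pairs. Each of the following statements fails with $Q$-probability at most $1/8$:

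1. $\Sigma_e\succeq\exp(-CK)I$.
2. $\ell_1+\ell_2+\|m_e\|^2+\|I-\Sigma_e\|_F^2\le CK$.
3. $P(e)\le8Q(e)$.
4. $\tilde P(e)\le8Q(e)$.
5. $\log(Q(e)/P(e))\le8(1+\delta)$.

The first is Lemma 5, and the others follow from Markov's inequality. For the second, use (5) and Lemma 3. For the fifth, use

$$\mathbb E_Q(\log Q/P)_+\le D(Q\|P)+\mathbb E_Q[P/Q]\le\delta+1.$$

Fix a pair $e$ satisfying all five. Since $Q(e)\le1/n$, (4) gives

$$D(\nu_e\|\gamma)=-\log P(e)+\mathbb E_{\nu_e}\log(p_hq_t)\ge L-\log8-\ell_1-\ell_2.$$

Statements 4 and 5 give $\log(\tilde P(e)/P(e))\le CK$. Lemma 1 with $f=p_hq_t$ now shows that $L\le CK+\Phi(\Sigma_e)$.

The eigenvalues of $\Sigma_e$ lie in $(0,1]$. Let $s_1,\dots,s_r$ be those below $1/2$, so that $r\le4\|I-\Sigma_e\|_F^2\le CK$. For $s\in[1/2,1]$, we have $s-1-\log s\le(1-s)^2$. Therefore

$$L\le CK+\sum_{i=1}^r\log(1/s_i). \tag{10}$$

By statement 1, each summand is at most $CK$. This proves (a).

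For the other parts, the Cramér–Rao inequality gives $0\preceq\Sigma_e^{-1}-I\preceq\mathbb E_{\nu_e}H_{ht}$. In (c), it follows that $1/s_i\le1+\beta$, and (10) gives the claim.

In (b), it follows that $\sum_{i\le r}(1/s_i-1)\le b^2$. By concavity, the sum in (10) is at most $r\log(1+b^2/r)$, which increases with $r$. Thus $x=L/K$ satisfies

$$x\le C\log(2+xb^2/L)\le C\log(2+x)+C\log(2+b^2/L).$$

Since $C\log(2+x)\le x/2+C'$ for a universal $C'$, this proves (b). ∎

### B.5 Proof of Theorem 1

We may assume $\lambda>0$. Replacing $c'$ by $c$ changes each tail logit by at most $\tau$. The resulting model $P_0$ therefore satisfies $P_0\ge\exp(-2\tau)P$.

By the Paley–Zygmund and Markov inequalities, $\|g\|\in[\sqrt d/2,4\sqrt d]$ with probability at least $1/8$. This interval is covered by at most $4L$ intervals of the form $[r,(1+1/L)r]$ with $r\ge\sqrt d/2$. Choose one that has probability at least $1/(32L)$.

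Let $P_G$ be the Gaussian softmax model with head vectors $\mathbf R_1^\top\mathbf h/r$ and tail vectors $\mathbf R_2^\top\mathbf t/r$. These vectors have norm at most $2B$. The negative Hessian of a log-softmax is the covariance of its vectors under the softmax. So $P_G$ is a log-concave model with $\operatorname{tr}H_{ht}\le8B^2$.

Multiplying all logits by $s\ge1$ turns a probability $p_h$ into $p_h^s/\sum_vp_v^s\ge p_h^s$. Also, $g/\|g\|$ is uniform and independent of $\|g\|$. Restricting to the chosen interval and applying Jensen's inequality gives

$$P_G(e)\ge\frac{P_0(e)^{1+1/L}}{32L}.$$

Hence the loss $\delta_G$ of $P_G$ satisfies $\delta_G\le2\delta+4\tau+1+\log(32L)$. Parts (a) and (b) of Theorem 2 give $1+\delta_G\ge\lambda\Psi(n,B)/C$. Combining these two inequalities proves the theorem. ∎

## C Proof of the Capacity Theorem

We use Theorem 1 of Krivelevich (2018). Fix $c_1>c_2>1$ and $\alpha\in(0,1)$. Suppose that a graph on $N$ vertices has maximum degree at most $\Delta$ and at least $c_1N$ edges, and that every set of $s$ vertices with $1\le s\le\alpha N$ spans fewer than $c_2s$ edges. Then it has an induced subgraph on at least $\alpha N$ vertices whose vertex expansion is bounded below in terms of $c_1,c_2,\alpha,\Delta$.

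**(a)** Take $c_1=1+\eta/2$ and $c_2=1+\eta/4$. Any $m\le n/2$ specified pairs are all facts with probability at most $(2\Delta/n)^m$. For small $s/n$ and $m=\lceil c_2s\rceil$, the probability that some $s$ entities span $m$ facts is therefore at most

$$\binom{2n}s\binom{s^2}m\Big(\frac{2\Delta}n\Big)^m\le\Big[6(6\Delta)^{c_2}(s/n)^{c_2-1}\Big]^s.$$

For a small enough constant $\alpha$, these bounds sum to $o(1)$ over $1\le s\le2\alpha n$. Assume from now on that no such set exists. This event does not depend on the model.

Suppose that more than $(2+\eta)n$ facts meet the threshold in (a). Krivelevich's theorem finds a bounded-degree expander among them with at least $\alpha n$ edges. Let $Q$ be uniform on these edges. It is $n'$-spread for $n'=\alpha n/\Delta$. By Cheeger's inequality, its gap is at least a constant $\lambda_0>0$.

The threshold gives $\delta\le a\Psi(n,B)+\log(\Delta/\alpha)$. For large $n$, we have $\Psi(n',B)\ge\Psi(n,B)/2$ uniformly in $B$. Theorem 1 thus gives

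$$\delta\ge\tfrac12a_0\lambda_0\Psi(n,B)-\log\log n-5.$$

Since $\Psi\ge\sqrt{\log n}$, these bounds are contradictory when $a\le a_0\lambda_0/4$ and $n$ is large.

**(b)** For $\Delta\ge3$, the relation is connected with probability tending to one. Root a spanning tree and put $s=\lceil4/\eta\rceil$. Repeatedly remove a minimal descendant subtree having at least $s$ vertices. Together with the remainder, this gives $m\le2n/s+1\le\eta n$ connected pieces, each of size at most $\Delta s$. They contain at least $2n-m$ facts.

Give an entity in piece $i$ the vector $\beta(\mathbf e_i,\pm1)\in\mathbb R^{m+1}$, with $+$ for heads and $-$ for tails. Take $\mathbf R_1=I$, $\mathbf R_2=\operatorname{diag}(I,-1)$ and $c'=c$.

Consider a piece $i$ that contains a fact. With probability $1/(2m)$, the last coordinate of $c$ is positive and coordinate $i$ is the largest of the others. On this event, as $\beta\to\infty$, the two softmaxes become uniform on the heads and on the tails of the piece. For large $\beta$, every fact within a piece therefore has probability at least $1/(4m\Delta^2s^2)$. Decreasing $a$ if necessary proves (b). ∎

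## D Proof of the Matching Bound

The lower bound in Theorem 4 follows from Theorem 1. For the upper bound, we first show that whenever $M=N^j$ with $N\ge2$, there is a model with $c'=c$ and

$$d=4j+6,\qquad B^2\le CjN^{10},\qquad\delta\le C(j+\log N). \tag{11}$$

**Digits.** Write $x_i$ for the $i$th base-$N$ digit of $x\in\mathbb Z_M$. For $u\in\{0,1\}$, addition with carries gives

$$(x+y+u)_i=x_i+y_i+\kappa_i^u(x,y),\qquad\kappa_i^u(x,y)\in\{0,1,-N,1-N\}.$$

Label the pairs of these four values by $\alpha\in\{1,\dots,16\}$, and write pair $\alpha$ as $(\kappa^0(\alpha),\kappa^1(\alpha))$. We describe each entity by $j$ triples in $\Omega=\{1,\dots,16\}\times\{0,\dots,N-1\}^2$.

- The head $(x,y)$ has triples $(\alpha_i,x_i,y_i)$, where $\alpha_i$ labels $(\kappa_i^0(x,y),\kappa_i^1(x,y))$.
- The tail $(x',y')$ has triples $(\alpha_i',y_i',x_i')$, where $\alpha'_i$ labels $(\kappa_i^0(x'-y',y'),\kappa_i^1(x'-y'-1,y'))$.

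Define two vectors in $[-N,N]^4$ by

$$\phi(\alpha,z)=(z+\kappa^0(\alpha),\,z+\kappa^1(\alpha),\,0,\,0),\qquad\phi'(\alpha,z)=-(0,\,0,\,z+\kappa^0(\alpha),\,z+\kappa^1(\alpha)).$$

**Latent variables.** We use variables $A,A',X,Y\in\mathbb R^j$, $S\in\mathbb R^4$ and $T,U\in\mathbb R$. A fact from $(x,y)$ to $(x',y')$ is assigned the point

$$A_i=\alpha_i,\quad A_i'=\alpha_i',\quad X_i=x_i,\quad Y_i=y_i',\quad T=U=1,$$

with $S=0,\mathbf e_1,\dots,\mathbf e_4$ for the five options in (2), in order. In all five cases, the carry identity gives

$$Y_i-\phi(\alpha_i,x_i)^\top S=y_i,\qquad X_i-\phi'(\alpha_i',y_i')^\top S=x_i'. \tag{12}$$

**Logits.** For $\omega\in\Omega$, define the linear function

$$\sigma_{i,\omega}=21N^2\big(2\omega_1A_i-\omega_1^2T+2\omega_2X_i-\omega_2^2T\big)+2\omega_3\big(Y_i-\phi(\omega_1,\omega_2)^\top S\big)-\omega_3^2T.$$

For tails, replace $(A_i,X_i,Y_i,\phi)$ by $(A_i',Y_i,X_i,\phi')$.

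Suppose that $S,T$ take their assigned values and that each coordinate of $A,A',X,Y$ is within $1/4$ of its assigned value. If $|z-z_0|\le1/4$ for an integer $z_0$, then $w\mapsto2wz-w^2$ is maximised over the integers at $z_0$, with margin at least $1/2$.

A wrong $(\omega_1,\omega_2)$ therefore loses at least $21N^2/2$ in the first term, while the remaining terms together have absolute value at most $5N^2$. If $(\omega_1,\omega_2)$ is right, then by (12) a wrong $\omega_3$ loses at least $1/2$. So the true triple wins by at least $1/2$.

All coefficients are $O(N^4)$. The margin thus remains at least $1/4$ when the coordinates of $S,T,U$ also move by at most $N^{-4}/C$. Call the resulting box $W_e$.

Give an entity with triples $\omega^1,\dots,\omega^j$ the logit $\beta\sum_i\sigma_{i,\omega^i}$, where $\beta=4\log(16N^2)$. On $W_e$, the true head has the largest logit among heads. The total weight of all heads, relative to its own, is at most

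$$\big(1+16N^2\exp(-\beta/4)\big)^j=2^j.$$

The same holds for the tail.

**Scaling.** Identify the Gaussian vector with

$$g=(A,\ A',\ X/N,\ Y/N,\ \sqrt jS,\ \sqrt jT,\ \sqrt jU).$$

On $W_e$ we have $\|g\|\le C_2\sqrt j$ for a universal $C_2$. Multiplying the volume of the box by the least Gaussian density on it gives

$$\gamma(W_e)\ge\exp(-Cj)\,N^{-2j-24}.$$

As linear functions of $g$, the logits have norm at most $b=C\sqrt jN^5$, and they do not involve $U$.

Set the last coordinate of each head vector to $C_3b$ and of each tail vector to $-C_3b$. Take $\mathbf R_1=I$ and $\mathbf R_2=\operatorname{diag}(I,-1)$. On $W_e$, an entity of the wrong type then trails the true entity by at least $(C_3-2C_2)b\sqrt j$, which exceeds $\log n$ for large $C_3$. So the true head and the true tail each have the largest logit and probability at least $2^{-j-1}$.

Finally, multiply all embeddings by $C_2\sqrt j$ and take $c=g/\|g\|$. On $W_e$, this multiplies the logits by a factor of at least one, which cannot reduce the probability of the entity with the largest logit. Since $n=N^{2j}$, every fact has $P(e)\ge n^{-1}\exp(-Cj)N^{-24}$. The scale is $O(b)$. This proves (11).

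**Choice of base.** Put $L=\log n$ and

$$\Lambda=L/\Psi(n,B)=\min\{\sqrt L,\ \log(2+B^2/L)\}.$$

If $\Lambda$ is below a large constant, zero embeddings give $\delta=L+\log4=O(\Psi)$.

Otherwise, choose $N=2^{2^i}$ with $\Lambda/40<\log N\le\Lambda/20$. Then $j=2^{r-i}$ is an integer of order $L/\Lambda$. By (11), the squared scale is at most

$$CL\exp(\Lambda/2)\le L(\exp(\Lambda)-2)\le B^2,$$

and $\delta\le C(L/\Lambda+\Lambda)=O(\Psi)$. ∎

## E Proof of Proposition 5

View a relation $R$ as a bipartite graph on head and tail copies of the entities. Colour its facts greedily with $2\Delta^2$ colours, so that two distinct facts have different colours whenever they share an endpoint or are joined by a third fact.

Give each colour its own block of $O(\Delta^2\log n)$ coordinates. In that block, choose unit vectors $\xi_e$ for the facts of that colour, with pairwise inner products at most $1/(2\Delta)$ in absolute value. Normalised random sign vectors have this property with positive probability. Put

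$$u_h^R=2\sqrt{\log n}\sum_{e\text{ with head }h}\xi_e,\qquad w_t^R=2\sqrt{\log n}\sum_{e\text{ with tail }t}\xi_e.$$

If $(h,t)$ is a fact, then $\langle u_h^R,w_t^R\rangle=4\log n$, because all other terms pair different colours. Otherwise, at most $\Delta$ terms pair equal colours, and the inner product is at most $2\log n$.

For each entity $v$, concatenate $u_v^R$ and $w_v^R$ over all $R$. Add one coordinate to make all norms equal, double the dimension by appending zeros, and multiply by $\sqrt d$. This can be done with $B^2=8m\Delta\log n$.

Take $\mathbf R_1=I$. Let $\mathbf R_2^\top$ be a coordinate permutation that moves the block $w^R$ to the position of $u^R$ and moves all other original coordinates into the appended half. The score is then a constant plus $\langle u_h^R,w_t^R\rangle$.

Up to a common factor, every fact has weight $n^4$, and all other pairs together have weight at most $n^2\cdot n^2$. Hence every fact has probability at least $1/(|E_R|+1)$. ∎
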